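\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Near-Minimum Cost Multicast of Correlated Sources with Capacity Slack in Almost-Linear Time per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rate allocation when $l$ arbitrarily correlated sources must be delivered to $k$ clients over a directed acyclic graph with $m$ links. The sources are accessed through an entropy oracle. We give a randomized algorithm that, with high probability, either exhibits a cut proving that the problem is infeasible, or finds link rates that satisfy every cut condition, are at most $1+\eps$ times the capacities, and cost at most $1+\eps$ times the optimum. Suppose that $\eps$ is fixed, the link weights are polynomially bounded positive integers, and every capacity is at least an inverse polynomial fraction of the file entropy. Then the algorithm takes expected time $km^{1+o(1)}$ and makes $kl\log^{O(1)}m$ entropy queries. For $k\ge2$ and $l\ge4\lceil\log_2k\rceil$, we prove that $\Omega(kl/\log(kl))$ queries are necessary, even to test feasibility with this slack. The query complexity is thus determined up to polylogarithmic factors.
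\end{abstract}

\section{Introduction}

In the multisource multicast problem, correlated pieces of a file are spread over the nodes of a network, and every client must recover all of them. One wants to know whether the link capacities suffice and, if they do, which link rates are cheapest. This paper is about how fast these two questions can be answered when a small error is allowed. An example shows what kind of error is acceptable.

Two sources $v_1,v_2$ each have a link to a relay, and the relay has a link to each of two clients. The file has independent parts $Y$ and $Y'$ of entropies $1-\beta$ and $\beta$, where $\beta$ is small. Node $v_1$ observes both parts, and $v_2$ observes only $Y$. A bit costs $\beta^{-2}$ on the link leaving $v_1$ and $1$ elsewhere. With unit capacities, the cheapest scheme sends $Y'$ from $v_1$ and $Y$ from $v_2$. It costs $\beta^{-1}+3-\beta$, and nearly all of this is spent on $Y'$. If the capacity of the link leaving $v_1$ is lowered to $\beta/2$, the file cannot be delivered, although no cut is short by more than $\beta/2$ bits. So an error that is small compared with the file can hide both infeasibility and almost all of the cost. We will instead satisfy every cut condition exactly, and allow only a small \emph{relative} excess in each capacity and in the cost.

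The cut conditions for this problem are due to Han~\cite{Han80} for one client; for several clients see Ho \emph{et al.}~\cite{Ho} and Han~\cite{Han09}. Lun \emph{et al.}~\cite{Lun} studied minimum cost coded multicast, and Ramamoorthy~\cite{Ram} treated correlated sources by dual decomposition. Our starting point is the work of Milosavljevic, Pawar, El Rouayheb, Gastpar and Ramchandran~\cite{MPEGR}. Their Theorem~1 characterizes feasibility, and they give the bound $O(km^3)$ for testing it with a common base algorithm. To minimize the cost they use a subgradient method that solves $k$ submodular flow problems in each iteration, with no explicit bound on the number of iterations.

General tools also apply. The ellipsoid method minimizes the cost in polynomial time~\cite{GLS}. Exact feasibility amounts to $k$ submodular function minimizations, and the recent algorithm of Ene and Nguyen~\cite{EN} solves each, on $n$ elements, with $O(n^2\log n)$ evaluations and $n^3\log^{O(1)}n$ further time. Axelrod, Liu and Sidford~\cite{ALS} need only nearly linearly many evaluations, but their error is of the additive kind discussed above, and their problem has no link costs. Nearly linear query bounds are also known for approximate unweighted matroid intersection~\cite{BT}. We know of no published algorithm for the minimum cost problem with general correlation that is almost linear in the size of the network, even for one client and with capacity slack.

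Our contributions are as follows. Let there be $l$ sources, $k$ clients and $m$ links. Assume that the weights are integers in $[1,W]$ and that every capacity is at least $1/W$ times the file entropy. For an accuracy $\eps$ and a failure probability $\delta$ in $(0,1)$, put $L=\log_2(2mW/(\eps\delta))$.
\begin{itemize}
\item We find either a violated cut, or rates that satisfy all cut conditions, are at most $1+\eps$ times the capacities, and cost at most $1+\eps$ times the optimum. This takes $O(klL^{12}\eps^{-10})$ entropy queries and expected time $km^{1+o(1)}(L/\eps)^{O(1)}$ (Theorem~\ref{thm:main}, the main result).
\item If the cost is ignored, the queries can be made in $O(L^3/\eps^2)$ parallel batches (Theorem~\ref{thm:feas}).
\item For $k\ge2$ and $l\ge4\lceil\log_2k\rceil$, every randomized algorithm needs $\Omega(kl/\log(kl))$ entropy queries for either task (Theorem~\ref{thm:lower}).
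\end{itemize}
The algorithms do not decide feasibility exactly, and their advantage is for fixed or slowly decreasing $\eps$.

Several ingredients are adapted from elsewhere. The rate vectors of Section~\ref{sec:rates} are discounted versions of weighted Shapley values~\cite{KS,MSS}. Their weights are updated as in Sinkhorn scaling, with a damping similar in spirit to that of~\cite{Chizat}. The variance bound uses Khas'minskii's moment argument~\cite{Kha}. Clients are combined by multiplicative weights, as in multicommodity flow and online covering~\cite{GK,BN}; see~\cite{CGS} for recent work on the former. Query lower bounds from communication complexity appear, for example, in~\cite{Harvey}. Our main technical step is Lemma~\ref{lem:single}. For fixed $\eps$, it handles all the Slepian--Wolf constraints of a client, with costs, through $O(L^3)$ ordinary minimum cost flows.

\section{System Model and Preliminaries}\label{sec:model}

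The network is a directed acyclic graph $G=(\cV,\cE)$ with $m$ links. Link $e$ has capacity $c_e$ and weight $\alpha_e$. Each node $v$ of a set $\cM$ of $l$ sources observes the component $X_v$ of a discrete memoryless multiple source. The $k$ clients $t\in\cT$ are sinks without observations. The remaining nodes are relays, which can be viewed as sources with constant observations but are not counted in $l$. We assume that every node has a path to a client and that $h=H(X_\cM)>0$.

Let $G_t=(\cV_t,\cE_t)$ be the subgraph induced by the nodes that have a path to $t$, and let $\cM_t=\cM\cap\cV_t$. As in~\cite{MPEGR}, we assume $H(X_{\cM_t})=h$ for every client. These assumptions give $k,l\le m$. For $S\subseteq\cV_t\setminus\{t\}$, let $\Delta_t^+S$ be the set of links of $G_t$ that leave $S$, and put
\[
g_t(S)=H(X_{S\cap\cM_t}\mid X_{\cM_t\setminus S}).
\]
For a vector $y$ and a set $S$, we write $y(S)$ for the sum of the coordinates of $y$ whose index lies in $S$. Inequalities and maxima of vectors are coordinatewise, and $y^+=\max(y,0)$.

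\begin{definition}
A vector $R\ge0$ of link rates is \emph{admissible} if
\begin{equation}\label{eq:cut}
R(\Delta_t^+S)\ge g_t(S)\qquad\text{for all }t\in\cT,\ S\subseteq\cV_t\setminus\{t\}.
\end{equation}
A \emph{violated cut} is a pair $(t,S)$ with $c(\Delta_t^+S)<g_t(S)$.
\end{definition}

All clients can recover the file at link rates $R$, up to an arbitrarily small excess, if and only if $R$ is admissible (\cite[Thm.~3.1]{Han09}, \cite[Thm.~1]{MPEGR}). The minimum cost is therefore
\[
\OPT=\min\{\alpha\cdot R:\ R\text{ admissible},\ R\le c\},
\]
with $\OPT=\infty$ when there is a violated cut. Throughout, the $\alpha_e$ are integers and
\begin{equation}\label{eq:W}
1\le\alpha_e\le W,\qquad c_e\ge h/W .
\end{equation}
No lower bound on the nonzero conditional entropies is needed.

\subsection{Computational Model}

An \emph{entropy query} returns $H(X_U)$ for a set $U\subseteq\cM$. The set is specified by inserting and deleting elements in the previous query. Running times include these edits and one step per query, but not the internal work of the oracle. Real arithmetic, $\exp$, $\ln$, rounding and drawing a uniform random number take one step each.

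We use two algorithms as subroutines. A minimum cost flow on $m'$ arcs, with integer supplies and capacities bounded by $U$ and integer costs bounded by $C$, can be computed exactly in time $m'^{\,1+o(1)}\log U\log C$ (\cite[Thm.~1.1]{Brand}, following~\cite{Chen}); the flow may be taken integral. Shortest paths to a given node, for integer lengths of absolute value at most $C$ and no negative cycle, can be computed without error in expected time $m'\log^{O(1)}(m'C)$~\cite{BNW}.

\subsection{Normalization and Parameters}

Scale rates so that $h=1$, and replace $c_e$ by $\min(c_e,1)$. Since $g_t\le1$, this changes neither $\OPT$ nor the set of violated cuts. Taking $S=\cV_t\setminus\{t\}$ in~\eqref{eq:cut} shows that $\OPT\ge1$.

Let $\eta$ be the power of two in $(\eps/40,\eps/20]$. Let $D$ be the least power of two with $D\ge100mW/(\eta\delta)$, so that $\log D=O(L)$. Define the prices $y_j=D^{-2}(1+\eta)^{j-1}$ for $j\ge1$, and let $J$ be the least index with $y_J\ge D^3$. Put
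\[
\sigma=D^{-5},\qquad Q=D^{24},\qquad \gamma=\frac{\eta}{J\ln Q},\qquad
I=\Big\lceil\frac{6\ln D}{\gamma}\Big\rceil,\qquad \xi=\frac{\eta}{I+1}.
\]
Then $J=O(L/\eps)$, $I=O(L^3/\eps^2)$, $\gamma\le1/4$ and $Q^{J\gamma}=\ee^\eta$. Finally, let $\lceil\cdot\rceil_D$ denote rounding up to a multiple of $1/D$, and put
\[
\bar c_e=\lceil\ee^{2\eta}c_e\rceil_D\le2 .
\]

\section{Weighted Rates and the Slepian--Wolf Region}\label{sec:rates}

Fix a client $t$. We describe a family of source rate vectors, each of which nearly satisfies all the Slepian--Wolf constraints of $t$. The family is indexed by vectors $w\in[Q^{-J},1]^{\cM_t}$, and lowering $w_v$ shifts rate from $v$ to the other sources.

Let $\zeta_v$, $v\in\cM_t$, be independent exponential variables of mean one. Source $v$ \emph{arrives} at time $\tau_v=\zeta_v/w_v$. Put
\[
\phi_v(\theta)=\sigma+H\big(X_v\mid X_{\{u\in\cM_t\setminus\{v\}:\ \tau_u<\theta\}}\big)\in[\sigma,2],
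\qquad \mu_v=\phi_v(\tau_v).
\]
Apart from the term $\sigma$, the vector $\mu$ is the Slepian--Wolf corner point for the order of arrival. Define
\[
d_v(w)=\E[\tau_v^{-\gamma}\mu_v],\qquad A_v(w)=d_v(w)/w_v,
\]
and write $d(S;w)=\sum_{v\in S\cap\cM_t}d_v(w)$. Since $\phi_v$ is independent of $\tau_v$,
\begin{equation}\label{eq:A}
A_v(w)=\int_0^\infty\theta^{-\gamma}\ee^{-w_v\theta}\,\E\phi_v(\theta)\,d\theta .
\end{equation}
We have $\E\zeta_v^{-\gamma}=\Gamma(1-\gamma)\in[1,2]$ and $\E\zeta_v^{-2\gamma}=\Gamma(1-2\gamma)\le2$. In particular,
\begin{equation}\label{eq:range}
d_v(w)\le4,\qquad \sigma\le\sigma w_v^{\gamma-1}\le A_v(w)\le4Q^J .
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $S\subseteq S'\subseteq\cM_t$.
\begin{itemize}
\item[(i)] $d(S;w)\ge\ee^{-\eta}\big(g_t(S)+\sigma|S|\big)$.
\item[(ii)] If $w_u\ge Qw_v$ for all $v\in S$ and $u\in\cM_t\setminus S'$, then $d(S;w)\le\ee^\eta g_t(S')+D^{-4}$.
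\end{itemize}
\end{lemma}

\begin{proof}
(i) With the other arrival times fixed, $\zeta_v^{-\gamma}$ and $\mu_v$ are both nonincreasing in $\zeta_v$, so their covariance is nonnegative. Hence $d_v(w)\ge w_v^\gamma\,\E\mu_v\ge\ee^{-\eta}\E\mu_v$. For every order of arrival, the chain rule and the fact that conditioning reduces entropy give $\mu(S)\ge g_t(S)+\sigma|S|$.

(ii) Let $\mathcal G$ be the event that $Q^{-1/2}<\zeta_v<Q^{1/2}$ for all $v$. Its complement has probability at most $2lQ^{-1/2}=2lD^{-12}$. On $\mathcal G$, all of $\cM_t\setminus S'$ arrives before any node of $S$, so
\[
\mu(S)\le H(X_S\mid X_{\cM_t\setminus S'})+l\sigma\le g_t(S')+l\sigma .
\]
Also $\tau_v^{-\gamma}\le Q^{\gamma/2}\le\ee^\eta$ on $\mathcal G$. By Cauchy--Schwarz, the complement of $\mathcal G$ contributes at most $2l(2\cdot2lD^{-12})^{1/2}=4l^{3/2}D^{-6}$ to $d(S;w)$. Since $l\le D/100$, we have $\ee^\eta l\sigma+4l^{3/2}D^{-6}\le D^{-4}$.
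\end{proof}

The next lemma explains the discount $\tau_v^{-\gamma}$. When some sources give up rate, at most a fraction $1-\gamma$ of it reappears.

\begin{lemma}\label{lem:contract}
If $w'\le w$, then $A(w')\ge A(w)$ and
\begin{equation}\label{eq:contract}
\sum_vw'_v\big(A_v(w')-A_v(w)\big)\le(1-\gamma)\sum_vA_v(w)(w_v-w'_v).
\end{equation}
\end{lemma}

\begin{proof}
Lowering $w$ delays all arrivals, which can only increase $\phi_v(\theta)$. So the first claim follows from~\eqref{eq:A}.

Let $F(w)=\sum_vw_vA_v(w)=\E\sum_v\tau_v^{-\gamma}\mu_v$, and let $w(r)=w'+r(w-w')$ for $0\le r\le1$. Fix $\zeta$. The functions $1/\tau_v=w_v(r)/\zeta_v$ are affine in $r$ and almost surely distinct, so the order of arrival changes finitely often. The sum of $\mu_v$ over a group of tied sources does not depend on how the tie is broken. Thus $\sum_v\tau_v^{-\gamma}\mu_v$ extends continuously across the ties. Between ties its derivative is $\gamma\sum_v\tau_v^{-\gamma}\mu_v(w_v-w'_v)/w_v(r)\ge0$. Integrating and taking expectations,
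\[
F(w)-F(w')=\gamma\int_0^1\sum_vA_v(w(r))(w_v-w'_v)\,dr\ge\gamma\sum_vA_v(w)(w_v-w'_v).
\]
The left side of~\eqref{eq:contract} equals $F(w')-F(w)+\sum_vA_v(w)(w_v-w'_v)$, and the lemma follows.
\end{proof}

Averaging samples of $\mu_v$ is not an efficient way to estimate $A_v$, because its mean may come from rare orders of arrival. Formula~\eqref{eq:A} leads to an estimator with bounded relative variance.

\begin{lemma}\label{lem:estimate}
Fix a constant $C$. With one batch of $O(lL^2/\xi^2)$ entropy queries and in time $lL^{O(1)}/\xi^2$, one can compute $\hat A\in[\sigma,4Q^J]^{\cM_t}$ such that, with probability at least $1-D^{-C}$,
\begin{equation}\label{eq:accurate}
\ee^{-\xi/4}A(w)\le\hat A\le\ee^{\xi/4}A(w).
\end{equation}
\end{lemma}

\begin{proof}
Fix $v$ and write $A_v=A_v(w)$. Let $\psi(\theta)=\theta^{-\gamma}\ee^{-w_v\theta}\phi_v(\theta)$, a nonincreasing random function, and let $Z=\int_0^\infty\psi$. Then $\E Z=A_v$.

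Regard each $\tau_u$ as the first point of a Poisson process of rate $w_u$, the processes being independent. For fixed $\theta$, let $\psi'$ be defined as $\psi$ is, but from the processes restarted at time $\theta$. Then $\psi'$ has the law of $\psi$ and is independent of $\psi(\theta)$. A source with a point in $[\theta,\theta+\theta')$ has arrived before $\theta+\theta'$, so $\psi(\theta+\theta')\le\psi'(\theta')$. Therefore
\[
\E Z^2=2\int_0^\infty\!\!\int_0^\infty\E[\psi(\theta)\psi(\theta+\theta')]\,d\theta'\,d\theta\le2A_v^2 .
\]

Draw $\omega$ uniformly from $[0,1)$, put $\theta_j=2^{j+\omega}/w_v$, and let $\tilde Z=\ln2\sum_{j\in\mathbb Z}\theta_j\psi(\theta_j)$. The average of $\tilde Z$ over $\omega$ is $Z$. Since $\theta_j\psi(\theta_j)\le2\int_{\theta_{j-1}}^{\theta_j}\psi$, we have $\tilde Z\le2Z$. Keep only the $O(L)$ terms with $\rho\le w_v\theta_j\le1/\rho$, where $\rho=(\xi\sigma/100)^2$. By~\eqref{eq:range}, the omitted terms have expectation at most
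\[
2w_v^{\gamma-1}\Big(\int_0^\rho r^{-1/2}dr+\ee^{-1/\rho}\Big)\le6\sqrt\rho\,A_v/\sigma=0.06\,\xi A_v .
\]
The truncated sum has second moment at most $8A_v^2$. By Chebyshev's inequality, an average of $O(\xi^{-2})$ independent copies is within $0.1\,\xi A_v$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $O(L)$ such averages is within $0.16\,\xi A_v$ of $A_v$ with probability at least $1-D^{-C}/l$. Clipping it to $[\sigma,4Q^J]$ does not increase the error. A union bound over $v$ gives~\eqref{eq:accurate}.

The same samples of $\tau$ serve all $v$, and each term needs two entropy queries. Every query is a prefix of the order of arrival, possibly with $v$ added or removed. If the queries of a sample are issued in order of prefix length, they take $O(lL)$ edits in total.
\end{proof}

Our algorithms call this estimator $D^{O(1)}$ times, each time with fresh randomness. We choose $C$ so that all calls satisfy~\eqref{eq:accurate} with probability at least $1-\delta$. \emph{The correctness claims in Lemmas~\ref{lem:single} and~\ref{lem:cut}, and in the proofs that use them, are made on this event.} The bounds on time and queries hold regardless.

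\section{Testing Feasibility with Capacity Slack}\label{sec:feas}

We treat one client first and then all clients. The single client procedure already accounts for costs, since it is used again in Section~\ref{sec:cost}.

\subsection{One Client}

The input is a client $t$ and a vector $p$ with $0\le p\le\bar c$ whose entries are multiples of $1/D$. One may think of $p_e$ as rate on link $e$ that has already been paid for.

For a positive vector $a$ on $\cM_t$, define a flow network $\cN(a)$ on $\cV_t$. Source $v$ has supply $a_v$, and $t$ absorbs all supply. Each link $e\in\cE_t$ is replaced by three parallel arcs, whose capacities and unit costs are
\[
(p_e,\,0),\qquad(\bar c_e-p_e,\,\alpha_e),\qquad(\infty,\,D^2).
\]
In addition, each source $v$ has $J$ \emph{discard arcs} to $t$. The $j$th has capacity $a_v(Q^{1-j}-Q^{-j})$ and cost $y_j$.

Given a flow, let $x_e$ be its total on the three arcs of $e$, and let $s_v$ be $a_v$ minus the flow on the discard arcs of $v$. Then $x$ has net outflow $s_v$ at each source and zero at each relay, and
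\[
Q^{-J}\le s_v/a_v\le1 .
\]

Let $\nu$ be the power of two in $(\xi\sigma/40,\xi\sigma/20]$. Supplies will always be multiples of $\nu$ and at most $4Q^J$. All finite capacities then lie on the \emph{grid} of multiples of $\nu Q^{-J}$. Since $\cN(a)$ is acyclic, an infinite capacity can be replaced by the total supply when a flow is computed. The network has at most $3m+lJ$ arcs, and after scaling its data are integers of $O(JL)$ bits. So a minimum cost flow on the grid can be found in time $m^{1+o(1)}(L/\eps)^{O(1)}$.

\begin{lemma}\label{lem:flow}
Let $a\le a'$, and let $s$ come from a given minimum cost flow of $\cN(a)$ on the grid. One flow computation yields a minimum cost flow of $\cN(a')$ on the grid whose vector $s'$ satisfies
\[
s'_v/a'_v\le s_v/a_v\quad\text{for all }v,\qquad s'(\cM_t)\ge s(\cM_t).
\]
\end{lemma}

\begin{proof}
Take optimal node potentials for the given flow. The discard arcs of $v$ have distinct costs, so at most one of them is neither empty nor full. Multiply their flows by $a'_v/a_v$, and round the flow on that one arc up to the grid. Leave the other arcs unchanged. Empty arcs stay empty and full arcs stay full, so complementary slackness holds in $\cN(a')$ with the same potentials. Hence the residual network has no negative cycle. The supply still unsent at $v$ is $(a'_v/a_v-1)s_v\ge0$ minus less than one grid unit. It lies on the grid, so it is nonnegative.

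The difference between an optimal flow of $\cN(a')$ and this partial flow decomposes into residual cycles and simple residual paths that end at $t$. Dropping the cycles leaves an optimal flow. The paths never leave $t$, so they reduce the flow on no arc entering $t$. We may therefore impose the current flows on the arcs entering $t$ as lower bounds, without changing the optimal value. Solve this problem. The bounds on the discard arcs give the first inequality. The bounds on the other arcs entering $t$ give the second.
\end{proof}

The \emph{single client procedure} is as follows. Put $\kappa_i=\ee^{-i\xi}$, $w^0=(1,\dots,1)$ and $a^{-1}=0$. For $i=0,1,\dots,I$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:estimate} at $w^i$. Multiply the result by $\kappa_i\ee^{-\xi/2}$, and round down to multiples of $\nu$ to obtain $\tilde A^i$.
\item Set $a^i=\max(a^{i-1},\tilde A^i)$.
\item Compute a minimum cost flow of $\cN(a^i)$ on the grid, by Lemma~\ref{lem:flow} if $i\ge1$. With $s^i$ the vector $s$ of this flow, set $w_v^{i+1}=s_v^i/a_v^i$.
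\end{enumerate}
Let $x$ come from the last flow, and let $\pi_v$ be the distance from $v$ to $t$ in its residual network in $\cN(a^I)$. The procedure returns $x$ and $\pi$. We put
\[
\lambda_e=(\pi_u-\pi_v)^+\quad\text{for }e=(u,v)\in\cE_t,\qquad S_\theta=\{v\in\cV_t:\pi_v>\theta\},
\]
and $x_e=\lambda_e=0$ for $e\notin\cE_t$. Since $\pi_t=0$, no $S_\theta$ with $\theta\ge0$ contains $t$. A link $(u,v)$ leaves $S_\theta$ exactly when $\pi_v\le\theta<\pi_u$. Hence
\begin{equation}\label{eq:coarea}
\int_0^\infty R(\Delta_t^+S_\theta)\,d\theta\le\lambda\cdot R\qquad\text{for every }R\ge0 .
\end{equation}

\begin{lemma}\label{lem:single}
The procedure makes $O(lL^{11}\eps^{-8})$ entropy queries in $I+1$ batches and takes expected time $m^{1+o(1)}(L/\eps)^{O(1)}$. Its output has the following properties.
\begin{itemize}
\item[(a)] $\ee^{2\eta}x(\Delta_t^+S)\ge g_t(S)$ for all $S\subseteq\cV_t\setminus\{t\}$.
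\item[(b)] For every link $e$,
\begin{align*}
\lambda_e>0&\ \Rightarrow\ x_e\ge p_e, & x_e>p_e&\ \Rightarrow\ \lambda_e\ge\alpha_e,\\
\lambda_e>\alpha_e&\ \Rightarrow\ x_e\ge\bar c_e, & x_e>\bar c_e&\ \Rightarrow\ \lambda_e\ge D^2 .
\end{align*}
\item[(c)] $\lambda\cdot x\le\ee^{2\eta}\int_0^\infty g_t(S_\theta)\,d\theta+1/D$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(I\cdot lL^2/\xi^2)=O(lL^{11}\eps^{-8})$ queries, $I+1$ flow computations and one shortest path computation. This gives the resource bounds.

\emph{Convergence.} The numbers rounded in Step~1 are at least $\sigma/2$, so rounding loses at most a fraction $\xi/10$. With~\eqref{eq:accurate}, this gives $\kappa_{i+1}A(w^i)\le\tilde A^i\le\kappa_iA(w^i)$. By Lemma~\ref{lem:flow}, $w^0\ge w^1\ge\cdots$, so $A(w^i)$ is nondecreasing in $i$. It follows that
\begin{equation}\label{eq:sandwich}
\kappa_{i+1}A(w^i)\le a^i\le A(w^i),
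\end{equation}
and, for $i<I$, that
\begin{equation}\label{eq:increment}
a^{i+1}-a^i=(\tilde A^{i+1}-a^i)^+\le\kappa_{i+1}\big(A(w^{i+1})-A(w^i)\big).
\end{equation}
The decreasing factors $\kappa_i$ were chosen so that~\eqref{eq:increment} has no term for sampling error.

Let $r_i=\sum_v(a^i_vw^i_v-s^i_v)=\sum_va_v^i(w_v^i-w_v^{i+1})$, a sum of nonnegative terms. We apply Lemma~\ref{lem:flow}, \eqref{eq:increment}, \eqref{eq:contract} and~\eqref{eq:sandwich}, in this order:
\begin{align*}
r_{i+1}&\le\sum_v(a_v^{i+1}w_v^{i+1}-s_v^i)=\sum_vw_v^{i+1}(a_v^{i+1}-a_v^i)\\
&\le\kappa_{i+1}\sum_vw_v^{i+1}\big(A_v(w^{i+1})-A_v(w^i)\big)\\
&\le(1-\gamma)\,\kappa_{i+1}\sum_vA_v(w^i)(w_v^i-w_v^{i+1})\le(1-\gamma)r_i .
\end{align*}
By~\eqref{eq:range}, $r_0\le4l\le D/2$. Hence $r_I\le D^{-6}r_0\le\sigma/2$. From now on write $s=s^I$ and $w=w^{I+1}$.

\emph{Proof of (a).} If $S$ contains no source, then $g_t(S)=0$. Otherwise \eqref{eq:sandwich}, the equality $\kappa_{I+1}=\ee^{-\eta}$ and Lemma~\ref{lem:bounds}(i) give
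\[
x(\Delta_t^+S)\ge s(S)\ge\ee^{-\eta}d(S;w^I)-r_I\ge\ee^{-2\eta}\big(g_t(S)+\sigma\big)-\sigma/2\ge\ee^{-2\eta}g_t(S).
\]

\emph{Proof of (b).} Because $\pi$ is a residual distance, $\pi_u-\pi_v$ is at most the cost of any arc $(u,v)$ that is not full. It is at least the cost of any such arc that carries flow. Applying this to the three arcs of $e$ gives the four implications. They are trivial for $e\notin\cE_t$.

\emph{Proof of (c).} The arcs of infinite capacity give $\pi_v\le mD^2<y_J$ for all $v$. If $e=(u,v)$ and $x_e>0$, then $\pi_u\ge\pi_v$. Since also $s\ge0$,
\[
\lambda\cdot x=\sum_{e=(u,v)\in\cE_t}x_e(\pi_u-\pi_v)=\sum_{v\in\cM_t}\pi_vs_v\le\int_0^{mD^2}s(S_\theta)\,d\theta .
\]
By~\eqref{eq:sandwich} and monotonicity, $s_v=a_v^Iw_v\le d_v(w)$. For $\theta<y_1$ we use the bound $s(S_\theta)\le4l$.

Now let $y_j\le\theta<y_{j+1}$ with $j<J$. A source $v\in S_\theta$ has $\pi_v>y_j$. Its first $j$ discard arcs are full, so $w_v\le Q^{-j}$. A source $u\notin S_{\theta/(1+\eta)}$ has $\pi_u<y_j$. Its discard arcs $j,\dots,J$ are empty, so $w_u\ge Q^{1-j}$. Lemma~\ref{lem:bounds}(ii) therefore gives
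\[
s(S_\theta)\le\ee^\eta g_t(S_{\theta/(1+\eta)})+D^{-4}.
\]
Integrating over $\theta$,
\[
\lambda\cdot x\le4lD^{-2}+\ee^\eta(1+\eta)\int_0^\infty g_t(S_\theta)\,d\theta+mD^{-2}.
\]
Since $4l+m\le D$, this proves (c).
\end{proof}

\begin{lemma}\label{lem:cut}
If $x_e>\bar c_e+1/D$ for some link, then $(t,S_\theta)$ is a violated cut for some $\theta\ge0$. It can be found with one batch of at most $l+1$ queries in time $O(m\log(2m))$. Otherwise $\ee^{2\eta}x\le(1+\eps)c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:single}(b), such a link contributes more than $D$ to $\lambda\cdot(x-\bar c)$. A link with a negative contribution has $x_e<\bar c_e\le2$, hence $\lambda_e\le\alpha_e\le W$. Thus $\lambda\cdot(x-\bar c)>D-2mW>1/D$. With~\eqref{eq:coarea} and Lemma~\ref{lem:single}(c),
\[
\int_0^\infty c(\Delta_t^+S_\theta)\,d\theta\le\ee^{-2\eta}\lambda\cdot\bar c<\ee^{-2\eta}(\lambda\cdot x-1/D)\le\int_0^\infty g_t(S_\theta)\,d\theta .
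\]
So some $S_\theta$ is violated. To find it, sweep the nodes in order of $\pi$; the set $S_\theta\cap\cM_t$ changes at most $l$ times.

If there is no such link, then $x_e\le\ee^{2\eta}c_e+2/D\le\ee^{3\eta}c_e$ for all $e$, because $c_e\ge1/W$. Finally $\ee^{5\eta}\le1+\eps$.
\end{proof}

\subsection{Many Clients}

\begin{theorem}\label{thm:feas}
In the model of Section~\ref{sec:model}, under~\eqref{eq:W}, there is a randomized algorithm that returns, with probability at least $1-\delta$, either a violated cut or an admissible vector $R\le(1+\eps)c$. It makes $O(klL^{11}\eps^{-8})$ entropy queries in $O(L^3/\eps^2)$ batches and takes expected time $km^{1+o(1)}(L/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
Run the single client procedure with $p=\bar c$ for all clients side by side, and let $x^{(t)}$ be the output for $t$. If the first case of Lemma~\ref{lem:cut} occurs for some client, return the cut. Otherwise return $R=\ee^{2\eta}\max_tx^{(t)}$. This vector is admissible by Lemma~\ref{lem:single}(a), and $R\le(1+\eps)c$ by Lemma~\ref{lem:cut}.
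\end{proof}

All clients want the same file, so one might hope to share most queries among them. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1$, $k\ge2$ and $l\ge4\lceil\log_2k\rceil$. There is a network with $k$ clients, $l$ sources, $O(l+k\log k)$ links and unit weights with the following property. Suppose that a randomized algorithm sees the observations only through entropy queries, and distinguishes with probability at least $2/3$ between the case that $c$ is admissible and the case that $(1+\eps)c$ is not. Then it makes $\Omega(kl/\log(kl))$ queries in the worst case. This holds even if the observations are sets of uncoded bits and \eqref{eq:W} holds with $W=2kl$.
\end{theorem}

\begin{proof}
Put $b=\lceil\log_2k\rceil$, and give each client $t$ a distinct label $(t_1,\dots,t_b)\in\{0,1\}^b$. There are $2b$ \emph{address sources} $(i,0)$ and $(i,1)$, for $1\le i\le b$, and $q=l-2b\ge l/2$ \emph{data sources}. Each data source has a link of capacity $1$ to a single relay. Client $t$ has links of capacity $2kl$ from the relay and from the address sources $(i,t_i)$. We include the all-zero and all-one labels, so every source reaches a client.

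Alice and Bob hold binary arrays $B$ and $B'$, indexed by pairs of a client and a data source. For each pair $(t,v)$, the file contains $B_{tv}+B'_{tv}$ bits of type $(t,v)$. These are observed by $v$ and by the address sources $(i,1-t_i)$. One further bit is observed by all address sources. All bits are independent and uniform, so $1\le h\le2kl$, and the sources in each $\cM_t$ together observe the whole file.

Consider a client $t$ and a set $S\subseteq\cV_t\setminus\{t\}$. If $S$ contains the relay or an address source, then $c(\Delta_t^+S)\ge2kl\ge g_t(S)$. Otherwise $S$ consists of data sources. The address sources linked to $t$ observe every bit except those of the types $(t,v)$. Hence
\[
c(\Delta_t^+S)=|S|,\qquad g_t(S)=\sum_{v\in S}(B_{tv}+B'_{tv}).
\]
If $B$ and $B'$ have disjoint supports, then $c$ is admissible. If $B_{tv}=B'_{tv}=1$, then $S=\{v\}$ shows that $(1+\eps)c$ is not admissible.

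The entropy $H(X_U)$ is the number of bits observed in $U$. Apart from the further bit, it is a count known to Alice plus a count known to Bob. They can therefore simulate each query with $O(\log(kl))$ bits of communication. Deciding with error at most $1/3$ whether two subsets of an $n$-element set are disjoint requires $\Omega(n)$ bits, even with shared randomness~\cite{KSch,Raz}. Here $n=kq\ge kl/2$.
\end{proof}

The output in Theorem~\ref{thm:feas} distinguishes these two cases, and so does the output in Theorem~\ref{thm:main} below. When $l\ge4k\lceil\log_2k\rceil$, the network above has $m=\Theta(l)$ links. In that range Theorem~\ref{thm:lower} also gives a lower bound of $\Omega(km/\log m)$ on the running time.

\section{Finding Near-Optimal Rates for a Linear Communication Cost}\label{sec:cost}

With network coding, a link is charged for the largest rate that any client uses on it. We coordinate the clients through a vector $z$ of prepaid rates. It grows on links where a client reports a positive price $\lambda_e$, and it decays everywhere after all clients have been served.

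Start with $z_e=1/D$ for all $e$, and make $N=\lceil3\eta^{-2}\ln(2D)\rceil$ \emph{passes}. In each pass, do the following for every client $t$ in turn.
\begin{enumerate}
\item Run the single client procedure with $p_e=\min(\bar c_e,\lceil\ee^\eta z_e\rceil_D)$. Let $x=x^{(t)}$ and $\lambda$ be the result.
\item If $x_e>\bar c_e+1/D$ for some $e$, return the cut of Lemma~\ref{lem:cut} and stop.
\item Put $\bar\lambda_e=\min(\lambda_e,\alpha_e)$, and replace each $z_e$ by $\min\big(\bar c_e,\ z_e\exp(\eta\bar\lambda_e/\alpha_e)\big)$.
\end{enumerate}
At the end of the pass, record $R=\ee^{2\eta}\max_tx^{(t)}$ and replace $z$ by $\ee^{-\eta}z$. After the last pass, return the cheapest recorded vector.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with integer weights $1\le\alpha_e\le W$ and capacities $c_e\ge H(X_\cM)/W$. Let $\eps,\delta\in(0,1)$ and $L=\log_2(2mW/(\eps\delta))$. With probability at least $1-\delta$, the algorithm above returns either a violated cut or an admissible vector $R$ with
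\[
R\le(1+\eps)c,\qquad\alpha\cdot R\le(1+\eps)\OPT .
\]
It makes $O(klL^{12}\eps^{-10})$ entropy queries and takes expected time $km^{1+o(1)}(L/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
There are at most $kN=O(kL/\eps^2)$ calls to the single client procedure, which gives the resource bounds. Suppose that the algorithm does not stop in Step~2. As in Theorem~\ref{thm:feas}, every recorded vector is admissible and at most $(1+\eps)c$. It remains to bound the cost when $\OPT<\infty$.

Let $R^*$ be optimal. Put $z^*=\ee^{2\eta}R^*\le\bar c$ and
\[
\Psi(z)=\sum_e\alpha_e\,(z_e-z_e^*\ln z_e).
\]
We bound the change of $\Psi$ during a pass. Note that $0<z\le\bar c$ at all times, and that Step~3 never decreases $z$.

\emph{One client.} Lemma~\ref{lem:single}(c), the admissibility of $R^*$ and~\eqref{eq:coarea} give $\lambda\cdot(x-z^*)\le1/D$. If $\lambda_e>\bar\lambda_e$, then $x_e\ge\bar c_e\ge z_e^*$ by Lemma~\ref{lem:single}(b). So $\bar\lambda\cdot(x-z^*)\le1/D$ as well. The first two implications in Lemma~\ref{lem:single}(b) give $\bar\lambda_e(x_e-p_e)=\alpha_e(x_e-p_e)^+$. Hence
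\begin{equation}\label{eq:client}
\bar\lambda\cdot(p-z^*)\le1/D-\alpha\cdot(x-p)^+ .
\end{equation}

Let Step~3 change $z_e$ to $z'_e$, and put $\ell_e=\ln(z'_e/z_e)\in[0,\eta\bar\lambda_e/\alpha_e]$. Since $z'_e\le p_e$, we have $z'_e-z_e\le z'_e\ell_e\le p_e\ell_e$. So the term of $\Psi$ for link $e$ changes by at most $\alpha_e\ell_e(p_e-z_e^*)$. Either $\ell_e=\eta\bar\lambda_e/\alpha_e$, or $z'_e=\bar c_e$ and then $p_e=\bar c_e\ge z_e^*$. In both cases the change is at most $\eta\bar\lambda_e(p_e-z_e^*)$. By~\eqref{eq:client}, Step~3 changes $\Psi$ by at most
\[
\eta\big(1/D-\alpha\cdot(x-p)^+\big).
\]

\emph{One pass.} Let $K$ be the sum of $\alpha\cdot(x-p)^+$ over the $k$ calls of the pass, and let $z$ be the vector just before the decay. The decay changes $\Psi$ by
\[
\eta\,\alpha\cdot z^*-(1-\ee^{-\eta})\,\alpha\cdot z\le\eta\big(\alpha\cdot z^*-\ee^{-\eta}\alpha\cdot z\big).
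\]
Every $p_e$ used in the pass is at most $\ee^\eta z_e+1/D$. The recorded vector therefore satisfies
\[
\alpha\cdot R\le\ee^{2\eta}\big(\ee^\eta\alpha\cdot z+K+mW/D\big)\le\ee^{4\eta}\big(\ee^{-\eta}\alpha\cdot z+K+mW/D\big).
\]
Also $(k+mW)/D\le\eta\le\eta\,\OPT$. Combining these bounds, the pass changes $\Psi$ by at most
\begin{equation}\label{eq:pass}
\eta\big((\ee^{2\eta}+\eta)\OPT-\ee^{-4\eta}\alpha\cdot R\big).
\end{equation}

\emph{All passes.} With the convention $0\ln0=0$, the initial value of $\Psi$ exceeds its infimum over positive vectors by
\[
\sum_e\alpha_e\big(1/D-z_e^*+z_e^*\ln(Dz_e^*)\big)\le1+2\ln(2D)\,\OPT\le N\eta^2\,\OPT .
\]
So in some pass the quantity~\eqref{eq:pass} is at least $-\eta^2\OPT$. The vector recorded in that pass has
\[
\alpha\cdot R\le\ee^{4\eta}(\ee^{2\eta}+2\eta)\OPT\le\ee^{8\eta}\OPT\le(1+\eps)\OPT . \qedhere
\]
\end{proof}

Two consequences are immediate. First, suppose that $c_e\ge h$ for every link, so that only the cost matters. Replacing $R_e$ by $\min(R_e,h)$ preserves admissibility, and gives a $(1+\eps)$-approximation with no excess over the capacities. Second, the factor $m^{o(1)}$ comes only from the flow subroutine. A recent preprint~\cite[Thm.~2.1]{NL} computes an integral minimum cost flow on $n'$ nodes and $m'$ arcs, with integer data bounded by $U$, in expected time $(n'+m')\log^{O(1)}(n'+U)$. With that subroutine, the expected time in Theorems~\ref{thm:feas} and~\ref{thm:main} becomes $km(L/\eps)^{O(1)}$.

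\section{Conclusion}

We have considered multisource multicast with an entropy oracle, allowing a factor $1+\eps$ in the capacities and in the cost. For fixed $\eps$ and polynomially bounded $W$, a randomized algorithm tests feasibility and allocates rates in almost-linear time per client, for any correlation among the sources. It makes $kl$ entropy queries up to polylogarithmic factors, and this is optimal once $k\ge2$ and $l\ge4\lceil\log_2k\rceil$. The powers of $1/\eps$ and $L$ are large, and we have not tried to optimize them. The results concern rate allocation only, and we make no claim about the complexity of exact feasibility or of code construction.

\end{document}
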